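# A Trichotomy for Higher Order Predictors along AHO Weighted Central Trajectories of SDP and Monotone SDLCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shida's $p$-th order interior-point algorithm follows Taylor polynomials of weighted central trajectories inside a neighborhood defined by $XY+YX$. It has Q-order $p+1$ on nondegenerate problems. We prove lower bounds for it on each solvable monotone semidefinite linear complementarity problem that lacks strict complementarity. Solvable problems fall into three types, which for semidefinite programs correspond to singularity degree at most 1, exactly 2, and at least 3.

On every problem of type 3, for every fixed $p$ and any corrector, convergence is sublinear: reducing the gap to $\epsilon$ takes $\Omega(\epsilon^{-c/p})$ iterations, where $c>0$ depends on the problem. On every problem of type 2 convergence is at best linear, and if the solution is unique it is linear with asymptotic ratio $\Theta(1/p)$. We also treat predictors of order $p\ge\rho$ that expand in the $\rho$-th root of the gap. For even $\rho$, either the trajectories are analytic in this root or convergence is sublinear.

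**Keywords** Higher order method, lower bound, semidefinite programming, monotone semidefinite linear complementarity problem, AHO search direction, singularity degree

**AMS subject classifications** 90C22, 90C33, 90C51, 65K05

## 1 Introduction

Higher order interior-point methods use one factorization to compute several derivatives of a trajectory. For monotone linear complementarity problems (LCPs) their local behavior is well understood. Without strict complementarity, Monteiro and Wright [12] showed that a broad class of first order methods cannot converge superlinearly. Stoer, Wechs and Mizuno [19] recovered high order convergence by expanding in the square root of the gap.

For semidefinite programming (SDP) and monotone semidefinite linear complementarity problems (SDLCPs), Shida [16] added a $p$-th order predictor to the algorithm of Kojima, Shida and Shindoh [5], which uses the Alizadeh-Haeberly-Overton (AHO) direction [1]. He proved Q-order $p+1$ under nondegeneracy and suggested that this assumption could be weakened. Analyticity of the trajectories, and fast convergence of related algorithms, were later obtained under strict complementarity alone [7, 8, 14, 15].

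Without strict complementarity, the central trajectory is analytic in a suitable root $\theta^{1/\rho}$ of the gap $\theta$ [2]. Recently Mohammad-Nezhad, Sampourmahani and Terlaky [9] used such a root to obtain Q-order $(p+1)/\rho$ under a uniform regularity hypothesis. Their method can be run with other values of $\rho$, but their convergence theorems require a suitable one. These results leave open what happens on a given problem when $\rho$ is unsuitable, and in particular what Shida's algorithm ($\rho=1$) does without strict complementarity.

Our purpose is to answer this question problem by problem. We divide the solvable problems into three types. For SDP the type is determined by the larger of the singularity degrees [20] of the primal and dual optimal sets. For Shida's algorithm the outcome is as follows.

| Type | Singularity degree (SDP) | Convergence of the gap $\theta_k$ |
|---|---|---|
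| 1 | $\le 1$ | Q-order at least $p+1$ if the solution is unique |
| 2 | $2$ | at best linear; linear with ratio $\Theta(1/p)$ if the solution is unique |
| 3 | $\ge 3$ | sublinear: $\theta_k\ge(1+Ck)^{-p/c}$ |

The first row is essentially known. The last row is the main result. It holds on every problem of type 3, even if the corrector returns the exact central point, and it persists under the square root device of [19]. More generally, a predictor of order $p\ge\rho$ in $\theta^{1/\rho}$ takes vanishing steps unless each eigenvalue on the central trajectory has order $\theta^a$ with $a\in\frac1\rho\mathbb Z\cup\{\frac12\}$.

The bounds concern Taylor arcs of fixed order that stay in a neighborhood defined by $XY+YX$. With a different neighborhood, the AHO direction yields polynomial-time algorithms [10].

Sremac, Woerdeman and Wolkowicz [18] related singularity degree to the rates at which eigenvalues vanish along certain central paths. Our bounds concern the number of iterations needed to reduce the gap itself. Our preliminary analysis extends the technique of [8, 15], which combines a block scaling, the implicit function theorem and a parity argument. Da Cruz Neto, Ferreira and Monteiro [3] used such a scaling for SDPs whose degenerate blocks have order $\sqrt\theta$, and characterized that class. The new step is a rigidity statement, Lemma 3.6, which shows that the large terms in the error of the predictor cannot all cancel.

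Section 2 introduces the trajectories, their limiting system and the three types. Section 3 states and proves the bounds and gives examples. Section 4 contains concluding remarks.

## 2 Preliminaries

### 2.1 The Problem and its Weighted Central Trajectories

We write $\mathcal S$, $\mathcal S_+$ and $\mathcal S_{++}$ for the symmetric, positive semidefinite and positive definite $n\times n$ matrices. Put $\langle X,Y\rangle=\operatorname{Tr}X^TY$ and $X\circ Y=(XY+YX)/2$. The letter $Z$ denotes a pair $(X,Y)$, and $C,c$ denote positive constants that may change from line to line.

Let $\mathcal F\subset\mathcal S^2$ be an affine subspace of dimension $n(n+1)/2$ whose direction space $\mathcal F_0$ is monotone, that is, $\langle U,V\rangle\ge0$ for all $(U,V)\in\mathcal F_0$. The monotone SDLCP [6] is

$$\text{find }(X,Y)\in\mathcal F\cap\mathcal S_+^2\text{ with }\langle X,Y\rangle=0. \tag{1}$$

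**Throughout, we assume that (1) has a solution $Z^*$.** We fix $\bar Z\in\mathcal S_{++}^2$ as part of the data and put

$$R=(R_X,R_Y)=\bar Z-Z^*,\qquad \mathcal F(\theta)=Z^*+\theta R+\mathcal F_0 .$$

The space $\mathcal F(\theta)$ does not depend on the choice of $Z^*$. After a scalar normalization, [16] takes $\bar Z=(I,I)$. Feasible methods correspond to $\bar Z\in\mathcal F$.

For $\theta\in(0,1]$ the space $\mathcal F(\theta)$ contains the positive definite pair $(1-\theta)Z^*+\theta\bar Z$. By [6, 11], for each $W\in\mathcal S_{++}$ there is therefore exactly one pair $Z(\theta,W)$ satisfying

$$Z\in\mathcal F(\theta)\cap\mathcal S_{++}^2,\qquad X\circ Y=\theta W. \tag{2}$$

The Jacobian of this system is nonsingular there [17], so $Z(\theta,W)$ is analytic. It is also semialgebraic. The curve $\theta\mapsto Z(\theta,W)$ is the weighted central trajectory, and $W=I$ gives the central trajectory.

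Monotonicity gives

$$\langle X,Y'\rangle+\langle X',Y\rangle\le\langle X,Y\rangle+\langle X',Y'\rangle\qquad(Z,Z'\in\mathcal F(\theta)). \tag{3}$$

With $Z=Z(\theta,I)$ and $Z'=(1-\theta)Z^*+\theta\bar Z$, this yields $\theta(\langle X,\bar Y\rangle+\langle\bar X,Y\rangle)=O(\theta)$. Thus the central trajectory is bounded. Being semialgebraic, it converges to a solution as $\theta\to0$.

### 2.2 Neighborhoods and Higher Order Predictors

For a compact set $\mathcal W\subset\mathcal S_{++}$ let

$$\mathcal N(\theta)=\{Z(\theta,W):W\in\mathcal W\},\qquad \kappa=\frac{\max_{W\in\mathcal W}\lambda_{\max}(W)}{\min_{W\in\mathcal W}\lambda_{\min}(W)} .$$

The neighborhood of [5, 16] is given by

$$\mathcal W_\gamma=\{W:\ W\succeq(1-\gamma)I,\ \operatorname{Tr}W\le n(1+\zeta\gamma)\},\qquad 0<\gamma<1,\quad \zeta>1/n,$$

for which $\kappa=1+n\gamma(1+\zeta)/(1-\gamma)$. In [9] the weights lie in a Frobenius ball about $I$.

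Let $p\ge\rho\ge1$ be integers. The *predictor arc* $Z_p(\alpha)=(X_p(\alpha),Y_p(\alpha))$ at $Z(\theta,W)$ is the Taylor polynomial of degree $p$, at $\alpha=0$, of

$$\alpha\mapsto Z((1-\alpha)^\rho\theta,W).$$

For $\rho=1$ this is the approximation (8) of [16]. The longest permitted step is

$$\bar\alpha_p(\theta,W)=\sup\{\alpha'\in[0,1):\ Z_p(\alpha)\in\mathcal N((1-\alpha)^\rho\theta)\text{ for all }\alpha\in[0,\alpha']\}.$$

Since $p\ge\rho$, we always have $Z_p(\alpha)\in\mathcal F((1-\alpha)^\rho\theta)$. Moreover, $X\circ Y\succ0$ forces $X$ and $Y$ to be nonsingular, so the arc stays positive definite as long as this product does. Hence the only condition that limits the step is

$$X_p(\alpha)\circ Y_p(\alpha)\in(1-\alpha)^\rho\theta\,\mathcal W. \tag{4}$$

We write

$$P_x(\alpha)=\sum_{j=0}^p\binom xj(-\alpha)^j$$

for the Taylor polynomial of $(1-\alpha)^x$.

### 2.3 Exponents and Scaling

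The eigenvalues of $X(\theta,I)$ are positive semialgebraic functions. They therefore have orders $\Theta(\theta^{a_i})$ with rational $a_1\le\dots\le a_n$, which we call the *exponents* of the problem. Both $X(\theta,I)$ and $Y(\theta,I)=\theta X(\theta,I)^{-1}$ are bounded, so $0\le a_i\le1$.

**Lemma 2.1.** *Let $G=\operatorname{diag}(\theta^{b_i/2})$ with real $b_i$, and let*

$$\Gamma_\theta(X,Y)=(G^{-1}XG^{-1},\ \theta^{-1}GYG).$$

*Suppose that for all small $\theta$ there is $Z'(\theta)\in\mathcal F(\theta)$ such that $\Gamma_\theta Z'(\theta)$ lies in a fixed compact subset of $\mathcal S_{++}^2$. Then, for each compact $\mathcal W\subset\mathcal S_{++}$, the pairs $\Gamma_\theta Z(\theta,W)$ with $\theta\in(0,1]$ and $W\in\mathcal W$ lie in a compact subset of $\mathcal S_{++}^2$. Moreover, the $b_i$ are the exponents, up to order.*

*Proof:* Only small $\theta$ need be considered. The scaling divides each inner product in (3) by $\theta$. For $Z=Z(\theta,W)$ the scaled right side is bounded, so $\Gamma_\theta Z$ is bounded.

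The product of the two scaled matrices is similar to $XY/\theta$. An eigenvalue of $XY/\theta$ is real, and it equals $w^TWw$ for a corresponding real unit eigenvector $w$. Hence the determinants of the scaled matrices are bounded away from zero.

Finally, $cG^2\preceq X(\theta,I)\preceq CG^2$ identifies the exponents. ∎

**Lemma 2.2.** *After a constant orthogonal change of basis, the hypothesis of Lemma 2.1 holds with $b_i=a_i$ and $Z'(\theta)=Z(\theta,I)$.*

*Proof:* Write $(X,Y)=Z(\theta,I)$, let a dot denote $\theta\,d/d\theta$, and put $D=X^{-1/2}\dot XX^{-1/2}$. From $Y=\theta X^{-1}$ we get $\theta^{-1}X^{1/2}\dot YX^{1/2}=I-D$. Since $\dot Z-\theta R\in\mathcal F_0$,

$$\langle D-Y^{1/2}R_XY^{1/2},\ I-D-X^{1/2}R_YX^{1/2}\rangle\ge0 .$$

As $X$ and $Y$ are bounded, so is $D$.

By Puiseux's theorem, $X$ is analytic at $0$ in $t=\theta^{1/m}$ for some integer $m$. By Rellich's theorem [4, Chapter II, §6], $X=Q\Lambda Q^T$ with $Q$ orthogonal, $\Lambda=\operatorname{diag}(\lambda_i)$, and both analytic in $t$. Choose the basis so that $Q(0)=I$ and $\lambda_i=\Theta(\theta^{a_i})$. Put

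$$e_{ij}=|a_i-a_j|/2,\qquad \Omega=Q^T\dot Q .$$

The off-diagonal entries of $Q^TDQ$ are $\Omega_{ij}(\lambda_j-\lambda_i)/\sqrt{\lambda_i\lambda_j}$. Hence $\Omega_{ij}=O(\theta^{e_{ij}})$ when $a_i\ne a_j$. The same bound is trivial when $a_i=a_j$.

Expand $Q=\sum_{k\ge0}Q_kt^k$ and $\Omega=\sum_{k\ge1}\Omega_kt^k$. Then $(\Omega_k)_{ij}=0$ for $k/m<e_{ij}$, and

$$\frac km\,Q_k=\sum_{l<k}Q_l\Omega_{k-l}.$$

By induction and the triangle inequality for the $e_{ij}$, we also have $(Q_k)_{ij}=0$ for $k/m<e_{ij}$. Thus $G^{-1}QG$ and its inverse $G^{-1}Q^TG$ are bounded. It follows that

$$G^{-1}XG^{-1}=(G^{-1}QG)(G^{-1}\Lambda G^{-1})(G^{-1}QG)^T$$

and its inverse $\theta^{-1}GYG$ are bounded. ∎

The problem and the predictor are covariant under orthogonal changes of basis, with $\mathcal W$ rotated accordingly. From now on we use the basis and the scaling of Lemma 2.2, and write $\hat Z(\theta,W)=\Gamma_\theta Z(\theta,W)$. Indices with equal exponents form a *block*.

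### 2.4 The Limiting System

Give the coordinate $X_{ij}$ the degree $s_{ij}=(a_i+a_j)/2$, and give $Y_{ij}$ the degree $1-s_{ij}$. Let $Z_{[s]}$ be the part of $Z$ of degree $s$. Then $\Gamma_\theta Z=\sum_s\theta^{-s}Z_{[s]}$, where all degrees lie in $[0,1]$.

In this subsection we take $Z^*$ to be the limit of the central trajectory. By Lemma 2.2, $Z^*=Z^*_{[0]}$.

Gaussian elimination gives a basis $\{E^l\}$ of $\mathcal F_0$ whose highest degree parts $E^l_{[d_l]}$ are linearly independent. The space $\Gamma_\theta\mathcal F(\theta)$ consists of the pairs

$$\hat Z=Z^*+\sum_s\theta^{1-s}R_{[s]}+\sum_l\xi_l\sum_{s\le d_l}\theta^{d_l-s}E^l_{[s]},\qquad \xi\in\mathbb R^{n(n+1)/2}. \tag{5}$$

With the convention $0^0=1$, this remains an injective parametrization at $\theta=0$. There it describes

$$Z^*+R_{[1]}+\mathcal L,\qquad \mathcal L=\operatorname{span}\{E^l_{[d_l]}\}.$$

The subspace $\mathcal L$ is monotone, being the limit of the monotone subspaces $\Gamma_\theta\mathcal F_0$. It also contains the homogeneous parts of each of its elements.

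For $\theta\ge0$ define a bilinear map $H_\theta$ with values in $\mathcal S$ by

$$H_\theta(\hat X,\hat Y)_{ij}=\tfrac12\big[(\hat X\hat Y)_{ij}+\theta^{2e_{ij}}(\hat X\hat Y)_{ji}\big]\qquad(i\le j).$$

If $\hat Z=\Gamma_\theta Z$, then $XY=\theta G\hat X\hat YG^{-1}$, and so

$$(X\circ Y)_{ij}=\theta^{1-e_{ij}}H_\theta(\hat X,\hat Y)_{ij}. \tag{6}$$

The equation in (2) becomes

$$H_\theta(\hat X,\hat Y)_{ij}=\theta^{e_{ij}}W_{ij}. \tag{7}$$

At $\theta=0$ it says that $\hat X\hat Y$ is block lower triangular and that its diagonal blocks have symmetric parts equal to the diagonal blocks of $W$.

**Lemma 2.3.** *Let $(\hat X,\hat Y)\in\mathcal S_{++}^2$ satisfy (7) with $\theta=0$ and $W\succ0$. If $(U,V)\in\mathcal L$ and $H_0(U,\hat Y)+H_0(\hat X,V)=0$, then $U=V=0$.*

*Proof:* Write $\hat X=LX'L^T$, where $X'$ is block diagonal and $L$ is block lower triangular with identity diagonal blocks. Put

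$$Y'=L^T\hat YL,\qquad U'=L^{-1}UL^{-T},\qquad V'=L^TVL .$$

Conjugation by $L$ preserves block lower triangular matrices and their diagonal blocks. Thus $X'Y'=L^{-1}\hat X\hat YL$ is block lower triangular. Hence the symmetric matrix $Y'$ is block diagonal, and $X'_b\circ Y'_b=W_{bb}\succ0$ for each block $b$. In the same way, $U'Y'+X'V'$ is block lower triangular with skew-symmetric diagonal blocks.

For blocks $b<c$ we have $U'_{bc}Y'_c+X'_bV'_{bc}=0$. Therefore

$$\langle U'_{bc},V'_{bc}\rangle=-\operatorname{Tr}\big((U'_{bc})^T(X'_b)^{-1}U'_{bc}Y'_c\big),$$

which is negative unless $U'_{bc}=V'_{bc}=0$.

On a diagonal block we have $U'_{bb}\circ Y'_b+X'_b\circ V'_{bb}=0$. The map $K\mapsto X'_b\circ K$ is self-adjoint and invertible on symmetric matrices. Writing $U'_{bb}=X'_b\circ K$, we obtain

$$\langle U'_{bb},V'_{bb}\rangle=-\langle Y'_b\circ K,X'_b\circ K\rangle=-\tfrac12\operatorname{Tr}(Y'_bKX'_bK)-\tfrac12\operatorname{Tr}(KW_{bb}K).$$

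This too is negative unless $U'_{bb}=V'_{bb}=0$. Since $\langle U',V'\rangle=\langle U,V\rangle\ge0$, all blocks vanish. ∎

**Lemma 2.4.** *Let $q$ be a positive integer such that every $qa_i$ is an integer.*

*(a) $\hat Z(u^{2q},W)$ extends analytically to $(u,W)\in[0,1]\times\mathcal S_{++}$. The pair $\hat Z(0,W)$ is positive definite, satisfies (7) with $\theta=0$, and has $\hat Z(0,W)_{[s]}\in\mathcal L$ for $0<s<1$.*

*(b) $Z(v^q,W)$ extends analytically to $(v,W)\in[0,1]\times\mathcal S_{++}$.*

*Proof:* (a) Substitute (5) and $\theta=u^{2q}$ into (7). The result is a square system in $\xi$ that is polynomial in $(u,W,\xi)$.

Fix $W_0\succ0$. By Lemmas 2.1 and 2.2, $\hat Z(\theta,W_0)$ has a positive definite cluster point as $\theta\to0$. This point solves the system at $u=0$, and its $\xi$-Jacobian is nonsingular by Lemma 2.3. The implicit function theorem gives a positive definite analytic solution near $(0,W_0)$. For $u>0$ it equals $\hat Z(u^{2q},W)$ by uniqueness in (2), so these local extensions agree with each other. The last assertion follows from $\hat Z(0,W)\in Z^*+R_{[1]}+\mathcal L$.

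(b) For small $u$ of either sign, put $G=\operatorname{diag}(u^{qa_i})$ and consider the pair

$$(G\hat XG,\ u^{2q}G^{-1}\hat YG^{-1}),$$

where $\hat Z$ is the extension from (a). This pair is analytic in $(u,W)$ and is positive definite for $u\ne0$. It satisfies the equations in (2) with $\theta=u^{2q}$ for $u>0$, and hence also for $u<0$ by analyticity. Uniqueness in (2) makes it even in $u$. It is therefore analytic in $(u^2,W)$. ∎

### 2.5 Three Types of Problems

For a solution $(X^*,Y^*)$, decompose $\mathbb R^n=B\oplus T\oplus N$ orthogonally, where $B$ is the range of $X^*$ and $N$ is the range of $Y^*$.

**Condition 2.5.** (Strict Complementarity) Some solution has $T=\{0\}$. ∎

**Condition 2.6.** (Two-Step Complementarity) For some solution there is $(U,V)\in\mathcal F_0$ that has the following form with respect to $B\oplus T\oplus N$:

$$U=\begin{pmatrix}*&*&*\\ *&U_T&0\\ *&0&0\end{pmatrix},\qquad V=\begin{pmatrix}0&0&*\\0&V_T&*\\ *&*&*\end{pmatrix},\qquad U_T\succ0,\quad V_T\succ0 .$$

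∎

Condition 2.5 implies Condition 2.6, with $U=V=0$. A problem has **type 1** if Condition 2.5 holds, **type 2** if only Condition 2.6 holds, and **type 3** otherwise. The type does not depend on $\bar Z$.

**Remark 2.7.** For SDP we have $\mathcal F_0=\mathcal M\times\mathcal M^\perp$ for a subspace $\mathcal M$. Take a solution of maximal ranks. The primal optimal set is

$$\{X\succeq0:\ X-X^*\in\mathcal M,\ \langle X,Y^*\rangle=0\}.$$

Its singularity degree is the least number of facial reduction steps needed to reach its minimal face [13, 20]. The certificates used in these steps have the form $V+tY^*$ with $V\in\mathcal M^\perp$ and $\langle V,X^*\rangle=0$.

A positive semidefinite certificate becomes a dual optimal solution after we add a large multiple of $Y^*$ and normalize. Its range thus lies in $N$, so $Y^*$ is a best first certificate. No further step is needed exactly when $T=\{0\}$. One further step suffices exactly when a matrix $V$ as in Condition 2.6 exists. The dual side is symmetric.

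Hence types 1, 2 and 3 mean that the larger of the two singularity degrees is at most 1, equal to 2, and at least 3, respectively. ∎

**Lemma 2.8.** *Condition 2.5 holds if and only if all $a_i\in\{0,1\}$. Condition 2.6 holds if and only if all $a_i\in\{0,\frac12,1\}$.*

*Proof:* Suppose that all $a_i\in\{0,\frac12,1\}$. Lemma 2.4(b) gives

$$Z(v^2,W)=Z^{(0)}(W)+vZ^{(1)}(W)+v^2Z^{(2)}(W)+O(v^3). \tag{8}$$

Here $Z^{(0)}$ is a solution and $Z^{(1)}\in\mathcal F_0$. By Lemma 2.4(a), the spaces $B,T,N$ of $Z^{(0)}$ are the blocks with exponents $0,\frac12,1$, and the $TT$ blocks of $Z^{(1)}$ are positive definite. The blocks $X_{TN},X_{NN},Y_{BT},Y_{BB}$ are $O(\theta^{3/4})$, so they vanish in $Z^{(1)}$. This proves Condition 2.6. If the exponent $\frac12$ is absent, it proves Condition 2.5.

Conversely, assume Condition 2.6. Use an orthonormal basis adapted to $B\oplus T\oplus N$, and take $b_i=0,\frac12,1$ on the three parts. For fixed $\varepsilon>0$ let

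$$Z'(\theta)=(1-\theta)Z^*+\varepsilon\sqrt\theta\,(U,V)+\theta\bar Z\in\mathcal F(\theta).$$

Under the scaling of Lemma 2.1, this pair tends to

$$\begin{pmatrix}X^*_{BB}&0&\varepsilon U_{BN}\\0&\varepsilon U_T&0\\ \varepsilon U_{NB}&0&\bar X_{NN}\end{pmatrix},\qquad \begin{pmatrix}\bar Y_{BB}&0&\varepsilon V_{BN}\\0&\varepsilon V_T&0\\ \varepsilon V_{NB}&0&Y^*_{NN}\end{pmatrix}.$$

Both limits are positive definite for small $\varepsilon$. By Lemma 2.1 the $b_i$ are the exponents. If $T=\{0\}$, they all lie in $\{0,1\}$. ∎

## 3 Convergence Rates of Higher Order Algorithms

The following scheme leaves the corrector completely free, so our lower bounds do not depend on how centering is done.

**Algorithm 3.1.** (Higher Order Scheme with an Arbitrary Corrector)

**Step 1:** Fix integers $p\ge\rho\ge1$ and a compact set $\mathcal W\subset\mathcal S_{++}$. Let $\theta_0=1$, $Z^0\in\mathcal N(1)$ and $k=0$.

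**Step 2 (Predictor):** Put $W_k=X^k\circ Y^k/\theta_k$. Choose

$$0\le\alpha_k\le\max_{\rho\le p'\le p}\bar\alpha_{p'}(\theta_k,W_k)$$

and set $\theta_{k+1}=(1-\alpha_k)^\rho\theta_k$. Stop if $\theta_{k+1}=0$.

**Step 3 (Corrector):** Choose any $Z^{k+1}\in\mathcal N(\theta_{k+1})$. Increase $k$ by one and return to Step 2. ∎

Upper bounds require long steps and some centering. We call an infinite run *efficient* if it has the following properties:

- $\theta_k\to0$;
- $\alpha_k\ge\bar\alpha_p(\theta_k,W_k)$ for all large $k$;
- all $W_k$ lie in a compact subset $\mathcal W'$ of the interior of $\mathcal W$.

Unless stated otherwise, constants may depend on the problem, $p$, $\rho$, $\mathcal W$ and, for efficient runs, $\mathcal W'$.

**Theorem 3.2.** *Suppose that (1) is solvable, and let $a_1,\dots,a_n$ be its exponents.*

*(i) If every $\rho a_i$ is an integer, then every efficient run satisfies $\theta_{k+1}=O(\theta_k^{(p+1)/\rho})$.*

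*(ii) If some $\rho a_i$ is not an integer, then there is $\sigma>0$ such that every run satisfies $\theta_{k+1}\ge\sigma\theta_k$ for all $k$.*

*(iii) Suppose that some $a_i\notin\frac1\rho\mathbb Z\cup\{\frac12\}$. Then the exponents are not all equal. If $\delta$ is their least positive difference, there is $C$ such that*

$$\bar\alpha_p(\theta,W)\le C\theta^{\delta/(4p)}\qquad\text{for all }\theta\in(0,1],\ W\in\mathcal W, \tag{9}$$

*and every run satisfies*

$$\theta_{k+1}/\theta_k\to1,\qquad \theta_k\ge(1+Ck)^{-4p/\delta}. \tag{10}$$

*In particular, reaching $\theta_k\le\epsilon$ takes $\Omega(\epsilon^{-\delta/(4p)})$ iterations.*

By Lemma 2.4(b) and the relation $X(\theta,I)_{ii}=\Theta(\theta^{a_i})$, the hypothesis of (i) holds exactly when the trajectories are analytic in $\theta^{1/\rho}$ at zero. Such a $\rho$ is called admissible in [9], and (i) is the rate obtained there. For even $\rho$, cases (i) and (iii) cover all problems. Thus an even $\rho$ that is not admissible always causes sublinear convergence.

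**Theorem 3.3.** *Suppose that (1) is solvable, and let $\rho=1$.*

*(1) On a problem of type 1, every efficient run satisfies $\theta_{k+1}=O(\theta_k^{p+1})$.*

*(2) On a problem of type 2, every run satisfies the first inequality below, and every efficient run satisfies the second:*

$$\liminf_{k\to\infty}\frac{\theta_{k+1}}{\theta_k}\ge\frac1{4\kappa p},\qquad \limsup_{k\to\infty}\frac{\theta_{k+1}}{\theta_k}\le\frac{C_0}{p+C_0}.$$

*The constant $C_0$ depends only on the problem, $\mathcal W$ and $\mathcal W'$.*

*(3) On a problem of type 3, every run satisfies (10). This also holds for $\rho=2$.*

**Corollary 3.4.** *On every solvable problem, Shida's algorithm [16, Algorithm 3.1] with $\epsilon=0$ obeys the lower bounds of Theorem 3.3, with $\kappa=1+n\gamma(1+\zeta)/(1-\gamma)$. If the solution is unique and the type is 1 or 2, its infinite runs also obey the upper bounds, with $C_0$ independent of $p$.*

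The proofs rest on two lemmas. The first lets us pass from Taylor polynomials to other polynomial functions of the exponents.

**Lemma 3.5.** *Let $0<m\le p$ be real, and let $\psi$ be a polynomial of degree at most $2p+1$. If $m$ is an integer, assume that $\psi(0)=\dots=\psi(m)=0$. Then there is a linear functional $\ell$ on polynomials in $\alpha$ such that*

$$\ell(P_xP_{m-x})=\psi(x)+\psi(m-x)\qquad\text{for all real }x.$$

*Proof:* Comparing coefficients gives

$$(1-\alpha)P_x'+xP_x=\chi(x)\alpha^p,\qquad \chi(x)=(-1)^p(x-p)\binom xp .$$

The polynomial $\chi$ has degree $p+1$ and simple zeros $0,\dots,p$. For $\Pi=P_xP_{m-x}$ it follows that

$$(1-\alpha)\Pi'+m\Pi=\alpha^p\big(\chi(x)P_{m-x}+\chi(m-x)P_x\big).$$

As functions of $x$, the coefficients of $P_x$ span the polynomials of degree at most $p$. So for each such polynomial $f$, the expression $\chi(x)f(m-x)+\chi(m-x)f(x)$ is the value at $\Pi$ of a linear functional independent of $x$. It remains to choose $f$ so that

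$$\Delta(x)=\chi(x)f(m-x)+\chi(m-x)f(x)-\psi(x)-\psi(m-x)$$

vanishes identically. Note that $\Delta(x)=\Delta(m-x)$ and $\deg\Delta\le2p+1$.

Define $f$ by its values at $j=0,\dots,p$:

$$f(j)=\begin{cases}\dfrac{\psi(j)+\psi(m-j)}{\chi(m-j)}&\text{if }\chi(m-j)\ne0,\\[2ex] \dfrac{\psi'(m-j)}{\chi'(m-j)}&\text{if }\chi(m-j)=0.\end{cases}$$

In the first case, $\Delta(j)=\Delta(m-j)=0$.

In the second case, $m$ is an integer and $0\le j\le m$, so $\Delta(j)=0$ by the assumption on $\psi$. The index $m-j$ also belongs to the second case, whence

$$\Delta'(j)=\chi'(j)f(m-j)-\chi'(m-j)f(j)-\psi'(j)+\psi'(m-j)=0 .$$

Thus $\Delta$ is divisible by $\chi(x)\chi(m-x)$, which has degree $2p+2$. Hence $\Delta=0$. ∎

By (6), an entry of $\hat X\hat Y$ above the diagonal blocks is magnified by $\theta^{-e_{ij}}$ in the weight. Long steps are possible only if these entries cancel along the limiting arc. The next lemma shows how restrictive this is.

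**Lemma 3.6.** *Let $W\succ0$, let $(\hat X,\hat Y)=\hat Z(0,W)$, and put*

$$\hat Z_p(\alpha)=\sum_sP_{\rho s}(\alpha)\,\hat Z(0,W)_{[s]}. \tag{11}$$

*If $(\hat X_p(\alpha)\hat Y_p(\alpha))_{ij}$ is the zero polynomial whenever $a_i<a_j$, then every exponent lies in $\frac1\rho\mathbb Z\cup\{\frac12\}$.*

*Proof:* Let $\psi$ be the monic polynomial with simple zeros whose zero set is

$$\{0,1,\dots,\rho\}\cup\{\rho/2\}.$$

This set is symmetric about $\rho/2$ and has odd cardinality, so $\psi(\rho-x)=-\psi(x)$. Also $\deg\psi\le\rho+2\le2p+1$. Define

$$(U,V)=\sum_s\psi(\rho s)\,\hat Z(0,W)_{[s]} .$$

The terms with $s=0$ and $s=1$ vanish. Hence $(U,V)\in\mathcal L$ by Lemma 2.4(a).

Fix $i,j$ with $a_i\le a_j$. Put $m=\rho(1-e_{ij})$ and $x_l=\rho s_{il}$. Then $\rho(1-s_{lj})=m-x_l$, and so

$$(\hat X_p\hat Y_p)_{ij}=\sum_l\hat X_{il}\hat Y_{lj}\,P_{x_l}P_{m-x_l}, \tag{12}$$

$$(U\hat Y+\hat XV)_{ij}=\sum_l\hat X_{il}\hat Y_{lj}\,\big[\psi(x_l)+\psi(m-x_l)\big]. \tag{13}$$

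If $a_i=a_j$, then $m=\rho$ and every bracket in (13) is zero. If $a_i<a_j$, then $0<m<\rho\le p$, so Lemma 3.5 applies. Its functional maps (12), which is zero by hypothesis, to (13).

Thus (13) vanishes whenever $a_i\le a_j$, which implies $H_0(U,\hat Y)+H_0(\hat X,V)=0$. Lemma 2.3 gives $U=0$. But $U_{ii}=\psi(\rho a_i)\hat X_{ii}$ and $\hat X_{ii}>0$. Hence each $\rho a_i$ is a zero of $\psi$. ∎

**Proof of Theorem 3.2:** (i) Put $v=\theta^{1/\rho}$. By Lemma 2.4(b) and Taylor's theorem,

$$Z_p(\alpha)=Z((1-\alpha)^\rho\theta,W)+O(v^{p+1}),$$

uniformly for $\alpha\in[0,1]$ and $W\in\mathcal W$. Hence

$$X_p(\alpha)\circ Y_p(\alpha)=(1-\alpha)^\rho\theta W+O(v^{p+1}).$$

For $W\in\mathcal W'$, condition (4) therefore holds as long as $(1-\alpha)^\rho\theta\ge Cv^{p+1}$. This proves (i).

(ii) Fix $i$ with $\rho a_i\notin\mathbb Z$, and fix $p'$ with $\rho\le p'\le p$. By Lemmas 2.1 and 2.2, every point of $\mathcal N(\theta)$ satisfies $c\theta^{a_i}\le X_{ii}\le C\theta^{a_i}$. So the polynomial $g(\alpha)=\theta^{-a_i}X_{p'}(\alpha)_{ii}$ satisfies

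$$c(1-\alpha)^{\rho a_i}\le g(\alpha)\le C(1-\alpha)^{\rho a_i}\qquad(0\le\alpha<\bar\alpha_{p'}(\theta,W)).$$

Suppose that $\bar\alpha_{p'}\to1$ along a sequence of pairs $(\theta,W)$. The corresponding polynomials have degree at most $p$ and are eventually uniformly bounded on $[0,\frac12]$. A subsequence converges to a polynomial that satisfies the displayed bounds on all of $[0,1)$. Its order of vanishing at $1$ would be the noninteger $\rho a_i$, which is impossible. Hence $\sup\bar\alpha_{p'}<1$, and (ii) follows.

(iii) By Lemma 3.6, for each $W\succ0$ there are $i,j$ with $a_i<a_j$ for which (12) is not the zero polynomial. In particular, $\delta$ is defined.

With $\tau=(1-\alpha)^\rho$ we have

$$\Gamma_\theta Z(\tau\theta,W)=\sum_s\tau^s\,\hat Z(\tau\theta,W)_{[s]} .$$

Let $q$ be a common denominator of the exponents. By Lemma 2.4(a), the right side is analytic in $(\alpha,\theta^{1/(2q)},W)$ near $\alpha=\theta=0$. Consequently the coefficients of the polynomial $\Gamma_\theta Z_p(\alpha)$ are continuous in $(\theta,W)$ up to $\theta=0$, where this polynomial equals (11).

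For $a_i<a_j$ put

$$h_{ij}(\alpha;\theta,W)=H_\theta(\Gamma_\theta Z_p(\alpha))_{ij}.$$

These are polynomials in $\alpha$ of degree at most $2p$, with coefficients continuous in $(\theta,W)$. At $\theta=0$ they equal one half of (12). Since $\mathcal W$ is compact, there are $c,\bar\theta>0$ such that, for all $\theta\le\bar\theta$ and $W\in\mathcal W$, some $h_{ij}$ has a coefficient of modulus at least $c$.

On the other hand, (4) and (6) give

$$|h_{ij}(\alpha;\theta,W)|\le C\theta^{e_{ij}}\le C\theta^{\delta/2}\qquad(0\le\alpha\le\bar\alpha_p).$$

If a polynomial of degree at most $2p$ is bounded by $M$ on $[0,\beta]$, where $0<\beta\le1$, then its coefficients are bounded by $C_pM\beta^{-2p}$. This follows by rescaling to $[0,1]$ and using the equivalence of norms. Hence $\bar\alpha_p^{\,2p}\le C\theta^{\delta/2}$ for $\theta\le\bar\theta$. Enlarging $C$ gives (9) on all of $(0,1]$.

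Let $\eta=\delta/(4p)$ and $t_k=\theta_{k+1}/\theta_k$. Applying (9) to each order $p'$ with $\rho\le p'\le p$ gives

$$1-t_k\le\rho\alpha_k\le C\theta_k^\eta .$$

By (ii), $t_k\ge\sigma$, so $t_k^{-\eta}\le1+C(1-t_k)$. Therefore $\theta_{k+1}^{-\eta}\le\theta_k^{-\eta}+C$, and summation gives the inequality in (10).

Finally, if $\theta_k\to0$, the bound on $1-t_k$ gives $t_k\to1$. If $\theta_k$ has a positive limit, then $t_k\to1$ is immediate. ∎

**Proof of Theorem 3.3:** Parts (1) and (3) follow from Theorem 3.2 and Lemma 2.8.

For (2), Lemma 2.8 shows that all exponents lie in $\{0,\frac12,1\}$ and that $a_i=\frac12$ for some $i$. Put $v=\sqrt\theta$ and $P=P_{1/2}$. The analytic expansion (8) gives

$$Z_p(\alpha)=Z^{(0)}+vP(\alpha)Z^{(1)}+v^2(1-\alpha)Z^{(2)}+O(v^3),$$

uniformly for $\alpha\in[0,1]$ and $W\in\mathcal W$. Let $M(W)=X^{(1)}\circ Y^{(1)}$. Comparing powers of $v$ in $X\circ Y=v^2W$ gives

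$$X^{(0)}\circ Y^{(0)}=0,\qquad X^{(0)}\circ Y^{(1)}+X^{(1)}\circ Y^{(0)}=0,$$

$$X^{(0)}\circ Y^{(2)}+X^{(2)}\circ Y^{(0)}=W-M(W).$$

The $i$-th rows of $X^{(0)}$ and $Y^{(0)}$ vanish, so $M(W)_{ii}=W_{ii}$. The three identities also yield

$$\theta^{-1}X_p(\alpha)\circ Y_p(\alpha)=(1-\alpha)W+\big(P(\alpha)^2-(1-\alpha)\big)M(W)+O(v). \tag{14}$$

All nonconstant coefficients of $P$ are negative, and $P(1)=\binom{2p}p4^{-p}$. Thus $P\ge P(1)>0$ on $[0,1]$. The polynomial $P^2-(1-\alpha)$ is divisible by $\alpha^{p+1}$, and its remaining coefficients are sums of products of two negative numbers. The standard bounds $1/(4p)\le P(1)^2\le1/(\pi p)$ therefore give

$$P(\alpha)^2\ge\frac1{4p},\qquad 0\le P(\alpha)^2-(1-\alpha)\le\frac{\alpha}{\pi p}\qquad(0\le\alpha\le1). \tag{15}$$

The $(i,i)$ entry of (14) is $P(\alpha)^2W_{ii}+O(v)$. By (4) and (15),

$$1-\bar\alpha_p\ge\frac1{4\kappa p}-O(v).$$

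The same bound holds for all lower orders. This proves the first inequality when $\theta_k\to0$, and otherwise the ratio tends to $1$.

For the second inequality, choose $r>0$ such that the Frobenius ball of radius $r$ about each point of $\mathcal W'$ lies in $\mathcal W$. Put

$$C_0=\frac2{\pi r}\max_{W\in\mathcal W'}\|M(W)\|_F .$$

If $0\le\alpha\le p/(p+C_0)$, then $\alpha/(1-\alpha)\le p/C_0$. For $W\in\mathcal W'$, the right side of (14) divided by $1-\alpha$ is then within $r/2+O(v)$ of $W$. Hence $\bar\alpha_p\ge p/(p+C_0)$ for all small $\theta$. ∎

**Proof of Corollary 3.4:** Shida's algorithm uses $\rho=1$ and $\mathcal W=\mathcal W_\gamma$. It chooses a first order step that is at most $\bar\alpha_1$. Once $\theta_k$ is below a fixed threshold, it takes the larger of this step and $\bar\alpha_p$. Its corrector preserves $\theta_{k+1}$ and stays in the neighborhood. It is thus an instance of Algorithm 3.1, and the lower bounds apply.

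For the upper bounds we use its step rules [16, (11)–(13)]. They ensure that $W_k\in\mathcal W_{\gamma_k}$, where $\gamma_0=0$ and

$$\gamma_{k+1}\le\max\Big\{\frac\gamma2,\ \gamma\Big(1-\frac\gamma{4\omega}\Big)\Big\},\qquad \alpha_k\ge\frac2{1+\sqrt{1+4\omega/(\gamma-\gamma_k)}} .$$

Here $\omega>0$ is any common upper bound on $\|dX\|_F\|dY\|_F/\theta$ for the first order predictor directions and the corrector directions. At $Z(\theta,W)$ these directions are, respectively,

$$-\theta\,\partial_\theta Z(\theta,W)\qquad\text{and}\qquad D_WZ(\theta,W)[I-W].$$

Suppose that the solution is unique and the type is 1 or 2. Then $Z^{(0)}$ in (8) does not depend on $W$. By Lemma 2.4(b), both directions are $O(\sqrt\theta)$ uniformly on $(0,1]\times\mathcal W_\gamma$. So $\omega$ can be chosen independently of $k$ and $p$.

It follows that $\gamma_k\le\bar\gamma$ for some $\bar\gamma<\gamma$ independent of $p$. The steps $\alpha_k$ are then bounded away from zero, so $\theta_k\to0$. Every infinite run is therefore efficient, with $\mathcal W'=\mathcal W_{\bar\gamma}$. ∎

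We finish with three examples. In each, $\bar Z$ is strictly feasible.

**Example 3.7.** Consider the SDP

$$\min x_r\quad\text{subject to}\quad x_0\ge0,\qquad\begin{pmatrix}1&x_{j-1}\\x_{j-1}&x_j\end{pmatrix}\succeq0\quad(j=1,\dots,r).$$

It is the usual formulation of minimizing $x^{2^r}$ over $x\ge0$. It is strictly feasible on both sides and has a unique primal-dual solution.

Substituting $x_j=c_j\theta^{2^{j-r}}$ into the logarithmic barrier problem leaves a minimization over $(c_j)$ that is independent of $\theta$. Hence $2^{-r}$ is an exponent, and the problem has type 3 for $r\ge2$. Since the type does not depend on $\bar Z$, Shida's algorithm of every fixed order is sublinear already on this $5\times5$ formulation of $\min\{x^4:x\ge0\}$.

For any given $\rho$, Theorem 3.2(iii) applies as soon as $r\ge2$ and $2^r$ does not divide $\rho$. ∎

**Example 3.8.** Type 3 occurs for SDLCPs with $n=2$. Let $\mathcal F$ consist of the pairs

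$$X=\begin{pmatrix}1&x\\x&2w\end{pmatrix},\qquad Y=\begin{pmatrix}y&-w\\-w&x\end{pmatrix}\qquad(x,w,y\in\mathbb R).$$

The central trajectory is $(x,w,y)=(\theta^{1/3},\theta^{2/3},2\theta)$, and the exponents are $0$ and $\frac23$.

For $p=\rho=1$ and $W=I$, the matrix $X_1(\alpha)\circ Y_1(\alpha)-(1-\alpha)\theta I$ has diagonal entries $O(\alpha^2\theta)$. Its off-diagonal entry is $\alpha^2(\theta^{2/3}/18+O(\theta^{4/3}))$. If $I$ is interior to $\mathcal W$, then $\bar\alpha_1(\theta,I)=\Theta(\theta^{1/6})$. Thus the exponent in (9) is attained for $p=1$. ∎

**Example 3.9.** Let $\mathcal F$ be given by $X=\operatorname{diag}(Y_{11},1,\dots,1)$, and take $\rho=1$ and $\mathcal W=\mathcal W_\gamma$. This problem has type 2. From a central point,

$$X_p(\alpha)\circ Y_p(\alpha)=\theta\operatorname{diag}\big(P_{1/2}(\alpha)^2,\,1-\alpha,\dots,1-\alpha\big).$$

By (15), $1-\bar\alpha_p(\theta,I)\le1/(\pi\zeta\gamma np)$. With exact centering, the order $1/(np)$ of the lower bound in Theorem 3.3(2) is therefore attained for fixed $\gamma$ and $\zeta$. ∎

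## 4 Concluding Remarks

The superlinear convergence proved in [16] does not extend to any solvable problem without strict complementarity. On problems of type 2, raising the order improves the linear ratio only in proportion to $1/p$. On problems of type 3, no fixed order gives even linear convergence. The cause is that $XY+YX$ magnifies errors between eigenspaces of different scales, and Lemma 3.6 shows that a Taylor arc cannot cancel all of these errors.

Three questions remain open here.

- For odd $\rho\ge3$, suppose that all exponents lie in $\frac1\rho\mathbb Z\cup\{\frac12\}$ and that $\frac12$ occurs. Theorem 3.2(ii) excludes superlinear convergence, but we have not determined when convergence is linear.
- For type 2 problems with several solutions, our upper bound assumes an efficient run. We have not shown that the single corrector step of [16] produces one.
- Our constants are for fixed $p$, and the exponent $\delta/(4p)$ need not be exact on a given problem. It would be useful to find the exact exponent, and to have bounds on each problem that allow $p$ to grow during a run.

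## References

[1] F. Alizadeh, J.-P.A. Haeberly, and M.L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM Journal on Optimization, 8*, pages 746–768, 1998.

[2] S. Basu and A. Mohammad-Nezhad. On the complexity of analyticity in semi-definite optimization. arXiv:2301.06257, 2023.

[3] J.X. da Cruz Neto, O.P. Ferreira, and R.D.C. Monteiro. Asymptotic behavior of the central path for a special class of degenerate SDP problems. *Mathematical Programming, 103*, pages 487–514, 2005.

[4] T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

[5] M. Kojima, M. Shida, and S. Shindoh. A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh-Haeberly-Overton search direction. *SIAM Journal on Optimization, 9*, pages 444–465, 1999.

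[6] M. Kojima, S. Shindoh, and S. Hara. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM Journal on Optimization, 7*, pages 86–125, 1997.

[7] Z. Lu and R.D.C. Monteiro. A note on the local convergence of a predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem based on the Alizadeh-Haeberly-Overton search direction. *SIAM Journal on Optimization, 15*, pages 1147–1154, 2005.

[8] Z. Lu and R.D.C. Monteiro. Limiting behavior of the Alizadeh-Haeberly-Overton weighted paths in semidefinite programming. *Optimization Methods and Software, 22*, pages 849–870, 2007.

[9] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

[10] R.D.C. Monteiro. Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions. *SIAM Journal on Optimization, 8*, pages 797–812, 1998.

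[11] R.D.C. Monteiro and J.-S. Pang. On two interior-point mappings for nonlinear semidefinite complementarity problems. *Mathematics of Operations Research, 23*, pages 39–60, 1998.

[12] R.D.C. Monteiro and S.J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Computational Optimization and Applications, 3*, pages 131–155, 1994.

[13] G. Pataki. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942, 2026.

[14] M. Preiß and J. Stoer. High-order long-step methods for solving semidefinite linear complementarity problems. *Control and Cybernetics, 32*, pages 659–670, 2003.

[15] M. Preiß and J. Stoer. Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems. *Mathematical Programming, 99*, pages 499–520, 2004.

[16] M. Shida. A higher order method for SDP and monotone SDLCPs along weighted central trajectory induced by AHO search directions. *RIMS Kôkyûroku, 1114*, pages 160–171, 1999.

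[17] M. Shida, S. Shindoh, and M. Kojima. Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP. *SIAM Journal on Optimization, 8*, pages 387–396, 1998.

[18] S. Sremac, H.J. Woerdeman, and H. Wolkowicz. Error bounds and singularity degree in semidefinite programming. arXiv:1908.04357, 2019.

[19] J. Stoer, M. Wechs, and S. Mizuno. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. *Mathematics of Operations Research, 23*, pages 832–862, 1998.

[20] J.F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization, 10*, pages 1228–1248, 2000.
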